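# Tied in Knots: Neural Network Capacity Characterization using Ribbon Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Sang and Cremers bound the Betti numbers of the class regions of a network with non-increasing widths. They cut the decision boundary into tie sets, on which several classes have equal scores. We ask how these sets can be knotted inside a ball of inputs. As abstract manifolds, the regular tie sets are the same for ReLU and for monotone polynomial activations, but their embeddings differ. We prove that ReLU tie sets are ribbon, at every depth and in every dimension. For four inputs and three classes we prove the converse: ReLU networks draw exactly the planar ribbon surfaces, while monotone polynomial networks draw all planar surfaces. The slice–ribbon conjecture is therefore equivalent to the statement that the discs drawn by the two activations have the same boundary knots. In every dimension $d\ge3$ we also obtain unlinked data that a non-increasing monotone polynomial network classifies and no non-increasing ReLU network does.

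## 1 Introduction

A classifier can fit a data set only if its class regions can take the shape of the data. Yang, Sang and Cremers [1] turn this observation into a rule for choosing an architecture: compare the Betti numbers of the data with those the network can produce. They study networks of non-increasing width with polynomial or ReLU activation. Their bounds are assembled from the sets $S^i_{\alpha_0\dots\alpha_p}(j)$ on which class $j$ ties with the classes $\alpha_0,\dots,\alpha_p$.

A tie between three classes has codimension two, which is the codimension of knot theory. Betti numbers do not record how such a set sits in the input space. We therefore ask: *which knots can the tie sets of a non-increasing network form, and does the answer depend on the activation?*

### 1.1 Our Contribution

We consider the two activations of [1] at unrestricted depth. a) We determine the regular tie sets up to diffeomorphism, and their possible embeddings for monotone polynomial activation. b) We show that ReLU tie sets are ribbon, and that ReLU class regions in $\mathbb R^d$ have homotopy dimension at most $d-2$. c) For four inputs and three classes, we show that planarity and the ribbon condition are the only restrictions for ReLU. d) We deduce that Betti numbers and linking numbers cannot decide whether a non-increasing architecture fits the data, and we restate the slice–ribbon conjecture as a comparison of activations.

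## 2 Background

### 2.1 Submanifolds and Knots

Let $B$ be the closed unit ball of $\mathbb R^d$. A compact smooth $m$-manifold $M\subset B$ is *neat* if it meets $\partial B$ transversally and exactly in $\partial M$. We identify neat submanifolds that differ by an orientation-preserving diffeomorphism of $B$, and call them *equivalent*.

**Ribbon-** $M$ is *ribbon* if, up to equivalence, $|x|^2$ is a Morse function on $M$ with no critical point of index $m$.

**Flattenable-** $M$ is *flattenable* if, up to equivalence, a diffeomorphism of $\mathbb R^d$ carries it into an $m$-plane. This diffeomorphism need not preserve $B$, so every neat disc is flattenable. A compact surface is *planar* if it embeds in $\mathbb R^2$.

**Slice Knots-** A knot in $S^3=\partial B^4$ is *slice* if it bounds a neat disc, and *ribbon* if it bounds a ribbon disc. The slice–ribbon conjecture [15] asserts that every slice knot is ribbon. It is open; see [16] for a recent account.

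### 2.2 Regular Zero Sets

Zero sets of ReLU networks have creases, which we round using transverse fields in the manner of Whitehead [17]. Let $T$ be a Lipschitz map from a neighborhood of $B$ to $\mathbb R^c$, and put $Z=B\cap T^{-1}(0)$. A *frame* is a continuous field $R$ of $d\times c$ matrices on an open set $U\supset Z$, with columns tangent to $\partial B$ at points of $\partial B$, such that
$$\|DT\cdot R-I\|\le\kappa<1\quad\text{almost everywhere on }U. \tag{1}$$
We call $T$ *regular* if it has a frame. For smooth $T$, this says that $0$ is a regular value on both $B$ and $\partial B$.

**Property 1.** *If $T$ is regular, the zero sets in $B$ of its sufficiently fine mollifications are neat and equivalent to each other. We call them the* type *of $T$. If $T'$ satisfies (1) with the same $U$ and $R$, and $\sup_B|T'-T|<\inf_{B\setminus U}|T|$, then $T'$ is regular and has the same type.*

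*Proof.* The zeros in $B$ of all convex combinations of $T$ and $T'$ form a compact subset of $U$. Near this set, convex combinations of fine mollifications satisfy (1) with a slightly larger $\kappa$, because $R$ is continuous. They are thus transverse to $0$ on $B$ and $\partial B$, so their zero sets are isotopic. Taking $T'=T$ gives the first claim. ∎

If $T$ is smooth, its type is $Z$ itself.

### 2.3 Preliminary Results

Betti numbers of class regions were bounded by Bianchini and Scarselli [2], by Yang et al. [1], and by Ergen and Grillo [3]. For networks no wider than their input, two topological obstructions are well known. First, class regions have no bounded components [4–7]. Second, Ren and Lim [8], following Olah [9], prove that classes with nonzero linking number cannot be separated. They also announce a sequel on finer invariants, which we have not seen. Both obstructions hold for all continuous monotone activations. The ribbon obstruction found here distinguishes ReLU from other monotone activations, and in dimension four it comes with a converse.

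Several tools are borrowed:

- Lemma 1 is a $C^1$ variant of known approximation results for diffeomorphisms [10, 11], proved with Lie brackets as in [12].
- Lemma 2 refines the observation of Hanin and Sellke [4] that an inactive neuron gives a direction along which the network is constant.
- Lemma 3 uses the splitting of flows [11] and the half-space projections of [13].
- Lemma 5 follows Johnson's perturbation argument [5].
- Excluding local maxima by subharmonicity is familiar from minimal surfaces, which Hass [14] related to ribbon discs.

## 3 Knotted Structure of Neural Networks

As in [1], a network computes $n$ scores
$$F=f_l\circ\sigma\circ f_{l-1}\circ\dots\circ\sigma\circ f_1,$$
where $f_k:\mathbb R^{n_{k-1}}\to\mathbb R^{n_k}$ is affine and $\sigma$ acts coordinatewise. It is *non-increasing* if $d=n_0\ge n_1\ge\dots\ge n_l=n\ge2$. We omit the final softmax, which does not affect ties.

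The region of class $j$ is $\{F_j>F_p\text{ for all }p\ne j\}$. The *tie map* is
$$T=(F_1-F_n,\dots,F_{n-1}-F_n),$$
and the *tie set* is $B\cap T^{-1}(0)$. Throughout, $c=n-1$ and $m=d-c\ge1$. For $n=2$ the tie set is the decision boundary. In general it is the set $S_{\alpha_0\dots\alpha_{n-2}}(j)$ of [1], restricted to $B$. Deleting outputs or initial layers preserves the non-increasing structure, so the results also apply to equalities among fewer scores and to hidden layers.

A network is *regular* if its tie map is. This holds for almost every output bias, by Sard's theorem and Lemma 4. The network *draws* $M$ if it is regular and $M$ is equivalent to a union of components of its type. Section 4.2 explains why further components must be allowed.

### 3.1 Geometric Structure of Dense Layers

Three lemmas describe what the layers can do. Their proofs are in the appendix.

**Lemma 1.** *Let $P$ be a polynomial of degree at least two, and let $d\ge2$. Every diffeomorphism of $\mathbb R^d$ is a $C^1(B)$-limit of networks with activation $P$ and all widths $d$.*

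**Lemma 2.** *Let $T$ be the tie map of a non-increasing ReLU network. There are affine functions $h_1,\dots,h_N$ and vectors $v_1,\dots,v_N$ such that $dh_i(v_i)=1$, $h_N>0$ on $B$, and*
$$\partial_{v_i}T=0\quad\text{on}\quad\{h_1<0,\dots,h_{i-1}<0,\ h_i>0\}.$$

Write points of $\mathbb R^d$ as $(y,z)$ with $z\in\mathbb R$. A *movie* is a smooth family $\Phi_z$, $-2\le z\le2$, of diffeomorphisms of $\mathbb R^{d-1}$ with $\Phi_{-2}=\mathrm{id}$. Given an affine surjection $\mathrm{pr}:\mathbb R^{d-1}\to\mathbb R^c$, put $T_\Phi(y,z)=\mathrm{pr}\,\Phi_z(y)$.

**Lemma 3.** *If $T_\Phi$ is regular, then some regular ReLU network with all hidden widths $d$ has the same type.*

### 3.2 Tie Sets of the Neural Architectures

From now on, polynomial activations have degree at least two. We first record that no intrinsic invariant of tie sets separates the activations.

**Proposition 1.** *Fix $d\ge n\ge2$, and let the activation be ReLU or a monotone polynomial. Up to diffeomorphism, the types of regular non-increasing networks are exactly the compact $m$-dimensional submanifolds of $\mathbb R^m$.*

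For embeddings, the polynomial case follows from Lemma 1. In the ReLU case, we combine the functions of Lemma 2 into one convex function that is strictly subharmonic on the rounded tie set. For the converse in dimension four, we place a ribbon surface in a movie and apply Lemma 3.

**Theorem 1.** *For every polynomial activation, every flattenable neat $m$-manifold in $B$ is drawn by a non-increasing network. If the polynomial is monotone, no other manifold is drawn.*

**Theorem 2.** *Consider a non-increasing ReLU network of any depth on $\mathbb R^d$.*

*(a) If it is regular, its type is flattenable and ribbon.*

*(b) With no regularity assumption, each class region, taken in $B$ or in $\mathbb R^d$, is homotopy equivalent to a cell complex of dimension at most $d-2$.*

**Theorem 3.** *Let $M\subset B^4$ be a neat surface, and consider non-increasing networks with four inputs and three classes.*

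*(a) For a monotone polynomial activation, $M$ can be drawn if and only if it is planar.*

*(b) For ReLU, $M$ can be drawn if and only if it is planar and ribbon.*

## 4 Knot-Theoretic Neural Network Architecture Selection

### 4.1 Expression Ability

For $d=3$, Theorem 2(b) says that every component of a ReLU class region has a free fundamental group. This restriction is invisible to ordinary homology, and it has an analogue in every dimension.

For $d\ge3$, take a smooth knot $S^{d-2}\subset S^d$ whose complement has nonabelian fundamental group, such as the trefoil or one of its iterated spins. Removing a small ball centered on the knot leaves a neat disc $\Sigma\subset B$. Let $E$ be the complement in $B$ of an open tubular neighborhood of $\Sigma$. We use $\Sigma$ and $E$ as the two classes of a data set.

**Corollary 1.** *No non-increasing ReLU network classifies $\Sigma$ and $E$ correctly. For every polynomial activation, some non-increasing network does.*

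*Proof.* Suppose a ReLU class region $S$ satisfies $E\subset S\subset B\setminus\Sigma$. The inclusion $E\subset B\setminus\Sigma$ is a homotopy equivalence, so $E$ is a homotopy retract of $S$. Theorem 2(b) then gives $H^{d-1}(E;\mathbb Z\pi)=0$, where $\pi=\pi_1E$.

On the other hand, $\partial E\cong S^{d-2}\times S^1$ has abelian fundamental group, which cannot surject onto $\pi$. The universal cover $\widehat E$ therefore has disconnected boundary. Poincaré–Lefschetz duality gives the contradiction
$$H^{d-1}(E;\mathbb Z\pi)\cong H_1(\widehat E,\partial\widehat E)\cong\widetilde H_0(\partial\widehat E)\ne0 .$$

For the second claim, extend $\Sigma$ slightly beyond $B$ and shrink it along itself toward a point outside $B$. This isotopy extends to $\mathbb R^d$ while fixing $E$. A hyperplane then separates the two classes, and Lemma 1 applies. ∎

All linking numbers between these classes vanish, since $\Sigma$ is contractible. Their Betti numbers are those of a point and a circle, just as for the flat disc $\{x_1=x_2=0\}$ and its exterior. That flat pair is separated by thresholding
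$$\mathrm{ReLU}(x_1)+\mathrm{ReLU}(x_2)+\mathrm{ReLU}(-x_1-x_2).$$
Thus three neurons suffice for one data set, while no depth suffices for another with the same Betti and linking numbers.

### 4.2 Slice–Ribbon Interpretation

**Corollary 2.** *Consider non-increasing networks with four inputs and three classes, and fix any polynomial activation $P$. A knot bounds a disc drawn by a ReLU network if and only if it is ribbon. It bounds a disc drawn by a $P$-network if and only if it is slice. Hence the slice–ribbon conjecture holds if and only if the two activations produce the same knots.*

*Proof.* The first claim is Theorem 3(b). The second follows from Theorem 1, since a drawn disc is neat and every neat disc is flattenable. ∎

For the discs themselves, the activations differ unconditionally. The group of a ribbon disc is a quotient of the group of its boundary knot [18]. The disc $\Sigma\subset B^4$ above has unknotted boundary and nonabelian group, so it is not ribbon.

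Extra components cannot be excluded in Theorem 3. If the whole type is one disc, Lemma 5 exhibits its boundary as a cross-section of an unknotted $2$-sphere. The stevedore knot is ribbon but is not such a cross-section [19].

## 5 Conclusion and Future Work

Non-increasing ReLU networks obey a restriction that depth does not remove and that Betti numbers do not detect: their tie sets are ribbon. For three classes in dimension four, this restriction and planarity describe their capacity completely.

Two questions remain. First, we do not know whether ReLU networks draw every flattenable ribbon submanifold for all $d$ and $n$. Decision boundaries in $B^3$ are the first case to settle. Second, our construction gives no useful estimate of the depth needed to draw a given ribbon disc.

## A Appendix

### A.1 Proof of Lemma 1

Let $\mathcal C$ be the closure, under $C^1$ convergence on compact sets, of the networks $\mathbb R^d\to\mathbb R^d$ with all widths $d$. It contains the affine maps and is closed under composition. Let $\mathcal L$ consist of the smooth vector fields $V$ such that, for both signs, $\mathcal C$ contains maps $\mathrm{id}\pm\delta V+o(\delta)$ as $\delta\downarrow0$. The error is measured in the same topology.

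Composition shows that $\mathcal L$ is a vector space, and a diagonal argument shows that it is closed. It contains the affine fields and is invariant under every smooth diffeomorphism $g$ with $g^{\pm1}\in\mathcal C$. By Euler's method, isotopies generated by time-dependent fields in $\mathcal L$ lie in $\mathcal C$.

Choose $b$ with $P'(b)P''(b)\ne0$, and put
$$q_\delta(u)=\frac{P(b+\delta u)-P(b)}{\delta P'(b)}=u+\frac{P''(b)}{2P'(b)}\delta u^2+O(\delta^2).$$
The layers $(q_{\pm\delta}(x_1),q_{\delta^2}(x_2),\dots,q_{\delta^2}(x_d))$ show that $x_1^2\partial_1\in\mathcal L$. The linear conjugates of this field span all homogeneous quadratic fields. In particular the complete field $Y=x_1^2\partial_2$ belongs to $\mathcal L$. Hence $\mathcal L$ is invariant under the flow of $Y$, and so under $[Y,\cdot]$. For $k\ge2$,
$$[Y,x_1^k\partial_1]=-2x_1^{k+1}\partial_2,\qquad [Y,\ x_1^{k-1}x_2\partial_1+x_1^{k-2}x_2^2\partial_2]=x_1^{k+1}\partial_1 .$$
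The linear conjugates of the right-hand sides span the homogeneous fields of degree $k+1$. By induction $\mathcal L$ contains all polynomial fields, and therefore all smooth fields.

Finally, after composition with an affine map, a diffeomorphism $\Psi$ satisfies $\Psi(0)=0$ and $D\Psi(0)=I$. The isotopy $\Psi(tx)/t$ joins it to the identity, so $\Psi\in\mathcal C$. ∎

### A.2 Proof of Lemma 2

Absorb the differences $F_j-F_n$ into $f_l$, which then takes values in $\mathbb R^c$. Put $L_k=f_k\circ\dots\circ f_1$. Since $c<d$, there is a first index $k_0$ at which $L_{k_0}$ has rank below $d$. For $k<k_0$, the map $L_k$ is an affine automorphism of $\mathbb R^d$.

List the neurons $(k,p)$ with $k<k_0$ lexicographically. To each assign $h=-(L_k)_p$ and $v=-(DL_k)^{-1}e_p$. Where all earlier functions $h$ are negative, the pre-activation of layer $k$ is $L_k(x)$. Moving along $v$ changes only its $p$-th coordinate. Where $h>0$, this coordinate is negative and ReLU erases it.

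End the list with a nonzero $v_N\in\ker DL_{k_0}$ and an affine function $h_N$ that is positive on $B$ and has $dh_N(v_N)=1$. Where all earlier functions are negative, $T$ factors through $L_{k_0}$, so $\partial_{v_N}T=0$. ∎

### A.3 Proof of Lemma 3

We will approximate the $y$-derivatives of $T_\Phi$ everywhere, but its $z$-derivative only on certain intervals. Step 1 arranges that this is enough.

By cutting off the generating vector field far away, we may assume that every $\Phi_z$ is the identity outside one compact set. Small smooth perturbations of $T_\Phi$ supported near $B$ again come from movies: lift the perturbation by a right inverse of the linear part of $\mathrm{pr}$ and add it to $\Phi_z$. So we may also assume that the zero set $Z$ avoids the poles $(0,\pm1)$, and that $z|_{\partial Z}$ is Morse with distinct critical values.

Call the critical points of $z|_{\partial Z}$ *turning points*. A frame is *horizontal* if its columns have zero $z$-component. Horizontal frames exist near every point of $Z$ that is not a turning point, and frames can be glued by partitions of unity.

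**Step 1: translations near the turning points.** At a turning point $q_*=(y_*,z_*)$, put
$$a=D\Phi_{z_*}(y_*)^{-1}\,\partial_z\Phi_z(y_*)|_{z=z_*},\qquad \Theta_z(y)=\Phi_{z_*}(y+(z-z_*)a).$$
Then $\Theta_z-\Phi_z=(z-z_*)e(y,z)$, where $e$ is smooth and $e(q_*)=0$. Take a bump function $\chi$ equal to $1$ on $[-1,1]$. For each turning point, replace $\Phi_z$ by
$$\Phi_z+\chi\big((z-z_*)/\eta\big)(\Theta_z-\Phi_z).$$
For small $\eta$ this gives a movie, whose map we denote by $T^\eta$. The difference $T^\eta-T_\Phi$ and its $y$-derivatives are $O(\eta)$. Near $q_*$, its $z$-derivative is $O(|y-y_*|+\eta)$.

Glue a fixed frame, used on small neighborhoods of the turning points, to a horizontal frame elsewhere. If we choose first the neighborhoods and then $\eta$ small, the result is also a frame for $T^\eta$. The type is therefore unchanged.

Let $q$ be a turning point of $T^\eta$. This condition involves only values and $y$-derivatives. Hence $q$ lies within $O(\eta)$ of a point of $\partial Z$ at which $z|_{\partial Z}$ has gradient $O(\eta)$. Nondegeneracy gives $|q-q_*|=O(\eta)$ for some $q_*$. It follows that $(T^\eta-T_\Phi)(q)=O(\eta^2)$, so $q$ lies within $O(\eta^2)$ of $\partial Z$. Since $q_*$ is critical, $z(q)-z_*=O(\eta^2)$.

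Rename the new movie $\Phi$. The heights of its turning points are interior to finitely many intervals $J$, on each of which
$$\Phi_{z'}^{-1}\Phi_z(y)=y+(z-z')a. \tag{2}$$
Fix a frame that is horizontal at all heights outside these intervals.

**Step 2: discretization.** Choose a ball $Q\subset\mathbb R^{d-1}$ whose interior contains all points $\Phi_{z'}^{-1}\Phi_z(y)$ with $|y|\le2$. We construct a partition $-2=z_0<\dots<z_K=2$ and maps
$$\rho_{j,z}(y)=y+a_j\,\mathrm{ReLU}(\ell_j(y)+z-z_j),\qquad \rho_j=\rho_{j,z_j},$$
where $\ell_j$ is affine and $|\ell_j|\le z_j-z_{j-1}$ on $Q$. We require that
$$G_z=\rho_1\circ\dots\circ\rho_{j-1}\circ\rho_{j,z}\qquad(z_{j-1}\le z\le z_j)$$
approximate $\Phi_z$ uniformly on $|y|\le2$, together with its almost-everywhere $y$-derivative.

Each interval $J$ is one exact step, with $a_j=a$ and $\ell_j=z_j-z_{j-1}$. Elsewhere we use
$$\Phi_z^{-1}\Phi_{z+\delta}=\mathrm{id}+\delta V_z+O(\delta^2),\qquad V_z=(D\Phi_z)^{-1}\partial_z\Phi_z .$$
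Given $\varepsilon>0$, each $V_z$ is within $\varepsilon$ in $C^1(Q)$ of one of finitely many polynomial fields. Such a field is a finite sum of terms $w\,\psi(\lambda(y))$, with $w$ a vector and $\lambda$ linear. Replace each $\psi$ by a piecewise linear interpolant. Choose the mesh so fine that the errors in value and slope, and the largest jumps of slope, contribute at most $\varepsilon$ after summing over the terms. On $Q$ the resulting field has the form $\sum_k w_k\mathrm{ReLU}(\lambda_k)$ with $\lambda_k$ affine.

Compose the maps $y\mapsto y+\delta w_k\mathrm{ReLU}(\lambda_k(y))$. Intermediate points move by $O(\delta)$, so for small $\delta$ they cross at most one breakpoint of each interpolant. The composition therefore equals $\mathrm{id}+\delta V_z+O(\varepsilon\delta)$, both in value and in derivative. Over $O(1/\delta)$ such blocks, Grönwall's inequality bounds both errors by $O(\varepsilon)$, with a constant depending only on the movie and $Q$.

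Divide the time interval of each block among its factors. Rescaling $(w_k,\lambda_k)$ to $(w_k/t,t\lambda_k)$, with $t>0$ small, gives the required bound on $\ell_j$ without changing the factor. An unfinished block differs from the identity by $O(\delta)$ in value and derivative. Taking $\varepsilon$ and then $\delta$ small proves the approximation.

Put $T(y,z)=\mathrm{pr}\,G_z(y)$. On each interval $J$, both $T$ and $T_\Phi$ satisfy $\partial_z=a\cdot\nabla_y$ by (2), so their $z$-derivatives are close there as well. By Property 1 and our choice of frame, $T$ is regular and has the type of $T_\Phi$.

**Step 3: the network.** Let $h$ be affine with $dh(v)=1$. On a bounded set, the projection $x\mapsto x-\mathrm{ReLU}(h(x))v$ is one ReLU layer of width $d$. Indeed, take $-h$ as the first affine coordinate, and choose the others constant along $v$ and positive on the set.

For $j=K,\dots,1$, apply this projection with
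$$h=\ell_j(y)+z-z_j,\qquad v=(-a_j,\ 1+d\ell_j(a_j)),$$
and then apply the projection $z\mapsto\min(z,z_{j-1})$. The first map sends $y$ to $y'=\rho_{j,z}(y)$. If it moves the point, the new height is $z_j-\ell_j(y')\ge z_{j-1}$. So for $z\le z_j$ the two maps together send $(y,z)$ to $(y',\min(z,z_{j-1}))$, and they fix the points with $z\le z_{j-1}$.

The whole composition sends $(y,z)$ to $(G_z(y),-2)$. An affine output layer now gives the scores $(T,0)$. ∎

### A.4 Related Results

Besides Sard's theorem and isotopy extension, we use four standard facts.

**(R1) Ribbon presentations** [20, §6.2]. Identify $B^4$ minus a boundary point with $\mathbb R^3\times[0,\infty)$. A ribbon surface is equivalent to the image of a map $(\iota,\tau)$ of the following kind. The surface consists of discs joined by bands. The immersion $\iota$ into $\mathbb R^3$ embeds the discs disjointly and the bands disjointly. Bands pass transversally through interiors of discs, along arcs that cross the band. The depth $\tau\ge0$ vanishes exactly on the boundary, to first order, and is larger on the disc than on the band along each such arc. Any $\tau$ with these properties may be used.

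**(R2) Restriction of diffeomorphisms** [21]. Let $\mathcal D$ be the identity component of the group of compactly supported diffeomorphisms of $\mathbb R^3$. For a compact submanifold $A$, the restriction map $\mathcal D\to\mathrm{Emb}(A,\mathbb R^3)$ is a fibration.

**(R3) Hardt triviality** [22, Theorem 9.3.2]. A continuous semi-algebraic function on a semi-algebraic set is a trivial bundle over each interval of some finite partition of $\mathbb R$.

**(R4) Morse theory with boundary** [23]. Consider a proper Morse function on a manifold with boundary. Assume it has no critical point on the boundary and restricts to a Morse function there. Up to homotopy, its sublevel sets gain a $k$-cell at each interior critical point of index $k$. At a critical point of index $k$ of the restriction, they gain a $k$-cell or do not change.

### A.5 Related Lemmas

Suppose $T$ is continuous and is affine on each relatively open cell of a finite hyperplane arrangement. Call $t$ *generic* if it is a regular value of $T$ on every cell and on the intersection of every cell with $\partial B$. Almost every $t$ is generic, and all but finitely many are if $T$ is scalar.

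**Lemma 4.** *(a) Suppose $0$ is generic for such a map $T$. For each $x\in Z$ there is a constant matrix $R_x$, with columns parallel to the cell of $x$, such that $DT\cdot R_x=I$ almost everywhere near $x$. Moreover $T$ is regular.*

*(b) If a smooth submersion $T$ to $\mathbb R^c$ vanishes on a neat $m$-manifold $M$, then for almost every small $t$ the map $T-t$ is regular, and $M$ is equivalent to a union of components of its type.*

*Proof.* (a) Take for $R_x$ a right inverse of the derivative of $T$ along the cell, tangent to $\partial B$ if $x\in\partial B$. Every cell near $x$ has the cell of $x$ as a face, so $DT\cdot R_x=I$. For $x\in\partial B$, project the columns at each nearby point $x'$ onto $(x')^\perp$. These local frames glue to a frame.

(b) The manifold $T^{-1}(0)$ has dimension $m$ and is transverse to $\partial B$ along $\partial M$. So $M$ is open and closed in $B\cap T^{-1}(0)$, and it persists up to isotopy when the value changes slightly. Sard's theorem gives regularity. ∎

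**Lemma 5.** *The type of a regular non-increasing network with ReLU or monotone polynomial activation is $B\cap\Psi^{-1}(\Pi)$, for some diffeomorphism $\Psi$ of $\mathbb R^d$ and some $m$-plane $\Pi$.*

*Proof.* Pad every layer of the tie map to width $d$ with zero weights, and perturb the matrices by $O(\varepsilon)$ to make them invertible. Replace $P(u)$ by $P(u)\pm\varepsilon u$, with the sign of $P'$, or replace ReLU by $\varepsilon\log(1+e^{u/\varepsilon})+\varepsilon u$. This gives maps $T_\varepsilon\to T$, each a diffeomorphism followed by a projection. In the polynomial case the convergence is $C^1$, and Property 1 finishes the proof.

For ReLU, choose an arrangement on whose cells every pre-activation is affine and has constant sign in $\{+,0,-\}$. After a small shift of the output bias, $0$ is generic. Let $x\in Z$, and let $\xi$ be parallel to its cell. We claim that
$$DT_\varepsilon(x')\xi\to\partial_\xi T(x)\quad\text{as }(x',\varepsilon)\to(x,0).$$
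This follows by induction over the layers. If a pre-activation is nonzero at $x$, the slope of the smoothed activation tends to the correct value. If it is zero at $x$, its derivative along $\xi$ tends to zero while the slope stays bounded.

The derivatives $DT_\varepsilon$ are uniformly bounded. Hence the frame of Lemma 4(a), built from sufficiently small neighborhoods, is also a frame for $T_\varepsilon$ when $\varepsilon$ is small. Apply Property 1. ∎

**Lemma 6.** *Every planar ribbon surface in $B^4$ is equivalent to a surface $M$ carrying a smooth function $s$ such that $(s,z):M\to\mathbb R^2$ is an embedding.*

*Proof.* Orient the surface and use (R1), writing $\iota=(u,z)$ with $u\in\mathbb R^2$. After an isotopy, the discs are disjoint round discs in the plane $z=0$ and carry its orientation. Make the bands thin. Let their cores leave the discs within this plane and otherwise be in general position for the projection $u$.

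By orientability, each band differs from its blackboard framing by full twists. Trade these twists for curls of the core. Now $u:M\to\mathbb R^2$ is an immersion.

Choose $\tau<1$ on the bands, and $\tau>1$ on the discs outside thin collars of their boundary circles. Two distinct points with the same value of $(u,\tau)$ must then lie over a crossing of two bands, or of a band and a collar. Over each of these finitely many crossings, $M$ has two small squares, one entirely above the other in $z$. All these upper and lower squares are pairwise disjoint in $M$.

Choose an embedding $(s,\zeta):M\to\mathbb R^2$. A diffeomorphism of the plane can move finitely many disjoint squares into any prescribed nonempty open sets. So we may assume $\zeta>0$ on the upper squares and $\zeta<0$ on the lower ones. The maps
$$\big(u,\ (1-t)z+t\zeta,\ \tau\big),\qquad 0\le t\le1,$$
are then neat embeddings, because each upper square stays above its partner. At $t=1$ the height function is $\zeta$.

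Finally, shrink the surface and place it in $B^4$ by $(u,z,\tau)\mapsto(u,\pm(\tau-\sqrt{1-|u|^2-z^2}),z)$, with the sign chosen to preserve orientation. This map preserves $z$. ∎

**Lemma 7.** *For $M$ as in Lemma 6, there is a movie $\Phi$ such that $\Phi_z(y)$ lies on the first coordinate axis of $\mathbb R^3$ for every $(y,z)\in M$.*

*Proof.* Let $\Omega\subset\mathbb R^2$ be the image of $(s,z)$. Extend $M$ slightly past its boundary, and parametrize it as $(\gamma_z(s),z)$ over an open neighborhood $\Omega'$ of $\Omega$. Cover $[-1,1]$ by short closed intervals $I_k$ such that exactly the consecutive ones overlap, each pair in a nondegenerate interval. By compactness, we can choose finite unions $A_k$ of closed intervals, with all endpoints distinct, such that
$$\Omega\cap(\mathbb R\times I_k)\subset A_k\times I_k\subset\Omega'.$$

Regard the sets $A_k$ as subsets of the first axis. If $A$ consists of $r$ disjoint intervals, shrinking them to their midpoints gives
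$$\mathrm{Emb}(A,\mathbb R^3)\simeq\mathrm{Conf}_r(\mathbb R^3)\times(S^2)^r,$$
where $\mathrm{Conf}_r$ denotes the ordered configuration space. This space is connected and simply connected. By (R2), the fibers of $\mathcal D\to\mathrm{Emb}(A,\mathbb R^3)$ are therefore nonempty and path connected.

Lift $\gamma_z|_{A_k}$ to a smooth path $\Gamma^k_z\in\mathcal D$ for $z\in I_k$. On an overlap, $(\Gamma^k_z)^{-1}\Gamma^{k+1}_z$ lies in the subgroup fixing $A_k\cap A_{k+1}$ pointwise. That subgroup is path connected. It thus contains a smooth path $g_z$ that equals the identity near the start of the overlap and equals $(\Gamma^k_z)^{-1}\Gamma^{k+1}_z$ near its end. The paths $\Gamma^k_zg_z$ splice the lifts into one path $\Gamma_z$ with $\Gamma_z(s,0,0)=\gamma_z(s)$ on $\Omega$.

Put $\Phi_z=\Gamma_z^{-1}$, and extend this path in $\mathcal D$ to $[-2,2]$ with $\Phi_{-2}=\mathrm{id}$. ∎

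### A.6 Proofs of Main Theorems

**Proof of Proposition 1.** Necessity is Lemma 5. Conversely, scale the given manifold $\Omega\subset\mathbb R^m$ into the open unit ball. Write $\Omega=\{g\le0\}$, where $g$ is smooth, $0$ is a regular value, and $g(u)>|u|^2-1$. On $\mathbb R^m\times\mathbb R^{c-1}\times\mathbb R$ put
$$T(u,w,\tau)=\Big(w,\ \tau-\sqrt{1-|u|^2+g(u)}\Big).$$
On $T^{-1}(0)$ the squared norm equals $1+g(u)$. Hence $T$ is regular and its type is diffeomorphic to $\Omega$.

The map $T$ is a shear followed by a projection, so Lemma 1 realizes its type with polynomial activation. If we take one coordinate of $u$ as $z$, then $T$ comes from a movie near $B$, and Lemma 3 realizes the type with ReLU. ∎

**Proof of Theorem 1.** If $M$ is flattenable, some diffeomorphism followed by a projection vanishes on it. Apply Lemma 4(b), Lemma 1 and Property 1. The converse for monotone polynomials is Lemma 5. ∎

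**Proof of Theorem 2(a).** Flattenability is Lemma 5. We prove the ribbon property for every regular piecewise affine map $T$ that satisfies the conclusion of Lemma 2. Choose an arrangement adapted to $T$ that includes the hyperplanes $h_i=0$. After a small shift of $T$, the value $0$ is generic.

*Step 1: excluding critical points.* Call $x\in Z$ *$i$-good* if it has a neighborhood on which $dh_i$ lies outside the row space of $D\widetilde T$, for all sufficiently fine mollifications $\widetilde T$. This is an open condition. It holds in two cases.

- If $h_1,\dots,h_{i-1}<0<h_i$ at $x$, then $D\widetilde T\,v_i=0$ near $x$, while $dh_i(v_i)=1$.
- If $h_i(x)=0$, then Lemma 4(a) gives $D\widetilde T\,R_x=I$ near $x$, while $dh_i\,R_x=0$ and $dh_i\ne0$.

By the second case, we can choose $\varepsilon>0$ such that, for each $i$, $|h_i|>\varepsilon$ at all points of $Z$ that are not $i$-good. Put $g_i=h_i+\varepsilon$. By the first case, every point of $Z\cap\{g_1,\dots,g_{i-1}\le0\le g_i\}$ is $i$-good. By compactness, the zero set $M\subset B$ of a fine mollification satisfies
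$$\nabla_Mg_i\ne0\quad\text{on}\quad M\cap\{g_1,\dots,g_{i-1}\le0\le g_i\}. \tag{3}$$
Since $M$ is neat, there is also $r<1$ such that $g_0=|x|^2-r^2$ has no critical point on $M\cap\{g_0\ge0\}$. Put
$$M_i=M\cap\{g_j\le0\text{ for }0\le j<i\}.$$
Then $M_0=M$, and $M_{N+1}=\emptyset$ because $h_N>0$ on $B$.

*Step 2: a convex function that is subharmonic on $M$.* Define $\theta(t)=\int_0^te^{Cs-1/s}\,ds$ for $t>0$, and $\theta(t)=0$ otherwise. This function is smooth and convex, with $\theta''\ge C\theta'$ and $\theta'\ge C\theta$. For the Laplacian of the induced metric on $M$,
$$\Delta_M\theta(g_i)\ge\theta'(g_i)\big(C|\nabla_Mg_i|^2+\Delta_Mg_i\big).$$
By (3) and the choice of $r$, we can fix $C>0$ so large that, on each $M_i$, the function $\Delta_M\theta(g_i)$ is positive where $g_i>0$. It is zero where $g_i\le0$.

Suppose a smooth function $\psi$ has $\Delta_M\psi>0$ on $M_{i+1}$. Then $M_i\cap\{\Delta_M\psi\le0\}$ is a compact subset of $\{g_i>0\}$. Consequently $\psi+w\,\theta(g_i)$ is strictly subharmonic on $M_i$ for all large $w$.

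Start with $\psi=|x|^2$ and apply this for $i=N,\dots,1$. We obtain a function $\phi_1$ on $\mathbb R^d$ with positive definite Hessian and with $\Delta_M\phi_1>0$ on $M_1$. One more application shows that
$$\phi=\phi_1+w_0\,\theta(g_0)$$
is strictly subharmonic on all of $M$ for every large $w_0$.

*Step 3: using $\phi$ as the radius.* On the shell $r\le|x|\le1$, choose a vector field $V$ tangent to $M$ with $Vg_0=1$. Fix $b$ with
$$C\big(b-\max_B\phi_1\big)>\max|V\phi_1|,$$
and take $w_0$ so large that $\phi>b$ on $\partial B$. We have $\phi<b$ on $|x|\le r$. Wherever $\phi\ge b$ in the shell,
$$V\phi=V\phi_1+w_0\theta'(g_0)\ge V\phi_1+C(\phi-\phi_1)>0 .$$
So each trajectory of $V$ crosses $\{\phi=b\}$ exactly once, and transversally. Sliding along the trajectories identifies $(B,M)$ with $(K,M\cap K)$, where $K=\{\phi\le b\}$.

Add a small generic linear function to $\phi$. This preserves these properties, makes $\phi|_M$ Morse, and moves the minimum of $\phi$ off $M$. On $K$, the function $\phi$ has a single critical point, a nondegenerate minimum. By the Morse lemma and the gradient flow, an orientation-preserving diffeomorphism $K\to B$ turns $\phi$ into an increasing affine function of $|x|^2$.

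At each critical point of $\phi|_M$, the Hessian has trace $\Delta_M\phi>0$. Its index is therefore less than $m$, and $M$ is ribbon. ∎

**Proof of Theorem 2(b).** The region of class $j$ is $\{\mu>0\}$, where $\mu=\min_{p\ne j}(F_j-F_p)$. By (R3), the region in $\mathbb R^d$ is homotopy equivalent to its intersection with a large ball. After rescaling the input, it suffices to work in $B$. The function $\mu$ is a piecewise affine function of $T$, so it satisfies the conclusion of Lemma 2.

Take $t>0$ so small that all values in $(0,4t]$ are generic and $\mu|_B$ is trivial over this interval. By Lemma 4(a) and compactness, a fine mollification $\tilde\mu$ has no critical value in $[t,3t]$, on $B$ or on $\partial B$. It also satisfies
$$\{\mu\ge4t\}\subset\{\tilde\mu\ge3t\}\subset\{\mu\ge2t\}\subset\{\tilde\mu\ge t\}.$$
Both composites of two consecutive inclusions are homotopy equivalences, so all three inclusions are. Hence $\{\mu>0\}\simeq\{\tilde\mu\ge t\}$.

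By the proof of (a), the hypersurface $\{\tilde\mu=t\}$ is ribbon. Put it in ribbon position, away from the origin, and apply (R4) to $|x|^2$ on $\{\tilde\mu\ge t\}$. The origin contributes at most a $0$-cell, and every critical point on the hypersurface has index at most $d-2$. ∎

**Proof of Theorem 3.** Planarity is necessary in both parts by Lemma 5. The ribbon condition is necessary in (b) by Theorem 2(a), since it passes to unions of components.

For sufficiency in (a), shrink a planar surface to a thin neighborhood of a graph. Any two embeddings of a graph in $\mathbb R^4$ are isotopic by general position. Once the discs around the vertices agree, the thickening of an edge is described by a path in the unit normal sphere $S^2$, which is simply connected. Thus any two embeddings of the surface in $\mathbb R^4$ are ambient isotopic. In particular $M$ is flattenable, and Theorem 1 applies.

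For sufficiency in (b), put $M$ in the position of Lemma 6 and take the movie of Lemma 7. Let $\mathrm{pr}$ forget the first coordinate. The submersion $T_\Phi$ vanishes on $M$. By Lemma 4(b), a small translation of $\mathrm{pr}$ makes $T_\Phi$ regular, with $M$ equivalent to a union of components of its type. Lemma 3 realizes that type by a ReLU network with three classes and all hidden widths four. ∎
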